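\documentclass[authoryear,preprint,3p,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KT}{{\rm KT}}
\newcommand{\KS}{{\rm KS}}

\begin{document}
\begin{frontmatter}

\title{Exact minimax inference about increasing odds rate distributions and other ageing classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tests for ageing classes, such as the increasing odds rate (IOR) class, are usually justified by their size and consistency, and ranked by simulation. We determine tests that are exactly optimal. The null hypothesis is that a lifetime distribution is smaller than $G_0$ in the star order, and the alternative is that it is larger than $G_1$. We prove, in two cases, that the most powerful scale invariant test of $G_0$ against $G_1$ is minimax among all tests of these nonparametric hypotheses, at every level and sample size, also under type II censoring. In the first case, both log-lifetimes have log-concave densities, and $G_1$ arises from $G_0$ by taking an upper envelope of rescaled densities, by raising the lifetime to a power larger than one, or both. In the second, $G_0$ is the log-logistic benchmark of the IOR class, and $G_1$ has any density $g_1$ such that $g_1^{-1/2}$ is concave. The key is a monotone likelihood ratio inequality for sample spacings. In the log-concave setting, it also yields an estimator of a shape parameter that exactly minimises the largest one-sided error probability when the model holds only up to star order bounds.
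\end{abstract}

\begin{keyword}
heavy tails \sep least favourable pair \sep nonparametric test \sep odds \sep star order
\end{keyword}
\end{frontmatter}

\section{Introduction}

Replacing a parametric hypothesis by a nonparametric one makes a test more widely valid, and one expects to pay for this with power. The size of the loss is seldom known, because it requires finding the best test of a very large composite hypothesis. We show that, for a wide range of hypotheses about the shape of a lifetime distribution, there is no loss at all.

In reliability, an ageing class collects the distributions that are smaller than a benchmark in the convex transform order \citep{vanzwet} or in the star order. The exponential benchmark gives the increasing hazard rate (IHR) class and its version on average (IHRA). The log-logistic benchmark $L(x)=x/(1+x)$ gives the \textit{increasing odds rate} (IOR) class of \cite{odds}, which allows heavy tails. \cite{source} proposed two tests of the IOR hypothesis, $\KT$ and $\KS$. They proved that $L$ is least favourable for the size of $\KT$, established consistency, and compared the tests numerically. This leaves open how much power can be achieved, and by which test.

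The situation is similar for other classes. Statistics that respect a transform order give tests with exact size and monotone power; see \cite{bickeldoksum}, \cite{barlowdoksum} or \cite{tenga}, and, for general benchmarks, \cite{sjs} and \cite{benjrada}. The optimality results in this line of work, such as the minimax theorem of \cite{barlowdoksum}, are asymptotic. The finite-sample theory of \cite{huberstrassen} does not apply, as it concerns convex sets of distributions, and mixtures of IOR distributions approximate every lifetime distribution. There is one classical route to exact results. For the exponential benchmark and complete samples, the invariant likelihood ratio of a log-convex density is a Schur-convex function of the observations divided by their sum, so it respects the star order by a result of \cite{mop}. That argument rests on the sufficiency of the sum, which has no counterpart for $L$.

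We prove that the invariant likelihood ratio respects the star order in much greater generality. Section 2 introduces the relevant relation between two shapes: the density of $G_1$ is an upper \textit{envelope} of rescaled copies of the density of $G_0$. Section 3 contains the two main inequalities. Theorem \ref{thm:msu} covers every benchmark with a log-concave log-lifetime density, its envelopes of the same kind, and their power transformations. Theorem \ref{thm:ior} covers all envelopes of $L$, with no log-concavity assumption. In Section 4 we deduce that the scale families of $G_0$ and $G_1$ are a least favourable pair: the largest power that can be guaranteed in the nonparametric problem equals the power of an explicit parametric test, for every sample size and level. In Section 5 we obtain an exactly minimax estimator.

These results concern alternatives that are ordered with respect to the benchmark, and the optimal test depends on the boundary $G_1$ of the alternative. We make no optimality claim against arbitrary departures from the IOR property.

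\section{The envelope property}

The words ``increasing'' and ``decreasing'' are used in the weak sense. A lifetime distribution is a cumulative distribution function $F$ with $F(0)=0$. We write $F\leq_*G$, and say that $F$ is smaller in the \textit{star order}, if the quantile ratio $G^{-1}/F^{-1}$ is increasing on $(0,1)$ \citep{shaked}. The distribution $F$ is IOR if its odds function $F/(1-F)$ is convex on $[0,\infty)$, and has a decreasing odds rate (DOR) if this function is concave. These properties imply $F\leq_*L$ and $F\geq_*L$, respectively. Likewise, the IHRA class consists of the distributions that are star-smaller than the exponential. We denote by LL($a$) the distribution $L(x^a)$.

If $X$ has distribution $G$ and density $g$, we write the density of $\log X$ as
$$p(y)=e^yg(e^y)=e^{-V(y)},$$
with matching subscripts on $G,g,p,V$. We call $G$ \textit{multiplicatively strongly unimodal} (MSU) if $V$ is convex, the value $+\infty$ being allowed. The Weibull, gamma, lognormal, log-logistic, Fr\'echet and Burr XII distributions are all MSU.

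We say that $G_1$ is an \textit{envelope} of $G_0$ if $g_1(x)=\sup_j a_jg_0(b_jx)$ almost everywhere, for countably many positive constants $a_j,b_j$. Equivalently, for some real $\eta_j,d_j$,
\begin{equation}\label{env}
V_1(y)=\inf_j\{V_0(y-\eta_j)+d_j\}\quad\text{almost everywhere.}
\end{equation}
Every distribution is an envelope of itself, and the envelopes of the exponential are the distributions with a log-convex density on $(0,\infty)$.

A positive function on $(0,\infty)$ is concave exactly when it is a countable infimum of affine functions with positive coefficients. Hence, \textit{$G_1$ is an envelope of $L$ if and only if $\psi=g_1^{-1/2}$ is concave on $(0,\infty)$}. Such a distribution is DOR: bounding $\psi$ by its tangent gives $1-G_1\geq1/(\psi\psi')$, so $\psi(1-G_1)$ increases and the odds rate $\{\psi(1-G_1)\}^{-2}$ decreases. The envelopes of $L$ include LL($a$) for $a\leq1$. They are closed under mixing, since the power mean of order $-2$ is concave and increasing. In particular, $p_1$ may have any number of modes.

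For smooth MSU models there is a simple criterion.

\begin{lemma}\label{lem:crit}
Let $V_0,V_1$ be differentiable on $\R$, with strictly increasing derivatives. If the range of $V_1'$ is contained in that of $V_0'$, and $(V_1')^{-1}-(V_0')^{-1}$ is increasing on it, then $G_1$ is an envelope of $G_0$.
\end{lemma}
\begin{proof}
The function $\eta(y)=y-(V_0')^{-1}(V_1'(y))$ is continuous and increasing, and $V_1'(y)=V_0'(y-\eta(y))$. Thus $y\mapsto V_0(y-\eta(x))-V_1(y)$ decreases up to $x$ and increases afterwards, so that
$$V_1(y)\leq V_0(y-\eta(x))+V_1(x)-V_0(x-\eta(x)),$$
with equality for $x=y$. Taking the infimum over rational $x$ gives (\ref{env}).
\end{proof}

For example, let $g(x)\propto x^{a-1}(1+x^c)^{-(a+b)/c}$, with $a,b,c>0$. This family contains the log-logistic ($a=b=c$), beta type II ($c=1$) and Burr XII ($a=c$) distributions. The derivative of $(V')^{-1}$ is
$$\frac1c\left(\frac1{a+s}+\frac1{b-s}\right),\qquad -a<s<b,$$
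so decreasing any of the three parameters produces an envelope. The same formula, with $b=\infty$, holds for $g(x)\propto x^{a-1}\exp(-x^c)$, which brings the Weibull and gamma distributions into this comparison.

\section{A monotone likelihood ratio}

We observe the first $r$ order statistics $X_{(1)}\leq\dots\leq X_{(r)}$ of a sample of size $n$, where $2\leq r\leq n$. This is type II censoring, and $r=n$ gives the complete sample. Put $z_i=\log X_{(i)}$. Scale invariant statistics are functions of the spacings $z_{k+1}-z_k$, $1\leq k<r$. Under $G$, these have joint density $n!\,I(z)/(n-r)!$, where
\begin{equation}\label{I}
I(z)=\int_\R \overline P(z_r+\mu)^{n-r}\prod_{i=1}^rp(z_i+\mu)\,d\mu,\qquad \overline P(y)=\int_y^\infty p(t)\,dt.
\end{equation}
The invariant likelihood ratio of $G_1$ to $G_0$ is $R=I_1/I_0$, with $R=\infty$ where $I_0=0$.

For ordered vectors, possibly with ties, write $z\preceq z'$ if each spacing of $z$ is at most the corresponding spacing of $z'$. We call $(G_0,G_1)$ a \textit{monotone pair} if $z\preceq z'$ implies $R(z)\leq R(z')$, for all $n$ and $r$. We shall work with the product form
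\begin{equation}\label{M}
I_0(z')I_1(z)\leq I_0(z)I_1(z'),\qquad z\preceq z',
\end{equation}
which passes to limits and does not require $p_0$ and $p_1$ to be normalised.

Let $\pi$ be the probability density proportional to the integrand in (\ref{I}). In this section, $\E$ and $\Cov$ refer to $\mu\sim\pi$. Suppose that $V$ is Lipschitz. Moving $z_1,\dots,z_k$ to the left, we find that the derivative of $\log I$ with respect to the $k$-th spacing is
\begin{equation}\label{beta}
\beta(z)=\E B,\qquad B(\mu)=\sum_{j\leq k}V'(z_j+\mu).
\end{equation}
For Lipschitz $V_0,V_1$, inequality (\ref{M}) therefore follows if, for every $k$ and $z$, this derivative is at least as large under $V_1$ as under $V_0$.

\subsection{Log-concave models}

The idea is to make $V$ piecewise linear and to pull its knots apart. The knots and the observations then play symmetric roles, and the terms of a second derivative can be compared in pairs.

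\begin{theorem}\label{thm:msu}
Let $G_0$ and $G$ be MSU, with $G$ an envelope of $G_0$, and let $G_1(x)=G(x^a)$, where $0<a\leq1$. Then $(G_0,G_1)$ is a monotone pair.
\end{theorem}
\begin{proof}
\textit{Step 1: reduction to piecewise linear functions.} Assume first that $a=1$. Take $V_0,V_1$ lower semicontinuous, and let $V^*(s)=\sup_y\{sy-V(y)\}$ denote the convex conjugate. For $V_0$ and $V_1$ this supremum is also an essential supremum, so (\ref{env}) gives
$$V_1^*=V_0^*+\lim_{N\to\infty}W_N,\qquad W_N(s)=\max_{j\leq N}(s\eta_j-d_j).$$
The functions $W_N$ are finite, convex and increasing in $N$. Since $e^{-V_1}$ is integrable, $V_1^*$ is finite near $0$. Choose finite sets $S_1\subset S_2\subset\dots\subset\{V_0^*<\infty\}$, with union dense in this interval, such that $S_1$ contains a negative and a positive point at which $V_1^*$ is finite. Consider
\begin{equation}\label{approx}
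\max_{s\in S_m}\{sy-V_0^*(s)-\theta W_N(s)\},\qquad 0\leq\theta\leq1.
\end{equation}
Letting $N\to\infty$ and then $m\to\infty$, these functions converge to $V_0^{**}=V_0$ for $\theta=0$, and to $V_1^{**}=V_1$ for $\theta=1$. They have a common lower bound of the form $\varepsilon|y|-C$, with $\varepsilon>0$. By dominated convergence in (\ref{I}), it suffices to prove (\ref{M}) for the functions (\ref{approx}) with $\theta=0$ and $\theta=1$.

Let $s_0<s_1<\cdots$ be the points of $S_m$, and put $\Delta_l=s_l-s_{l-1}>0$. Up to an additive constant, (\ref{approx}) equals
\begin{equation}\label{pl}
V(y)=s_0y+\sum_l\Delta_l(y-t_l)_+,\qquad t_l=t_l^0+\theta\omega_l,
\end{equation}
where $t_l^0$ and $\omega_l$ are the difference quotients of $V_0^*$ and $W_N$ over $[s_{l-1},s_l]$. By convexity, both sequences are increasing in $l$. We shall show that $\partial\beta/\partial\theta\geq0$.

\textit{Step 2: moving the knots.} The integrand of (\ref{I}) has $n$ factors, one for each unit. Set $z_i=z_r$ for $i>r$, and define
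$$q_{il}(\mu)=\begin{cases}\mathbf 1\{z_i+\mu>t_l\},& i\leq r,\\ \min\{1,\overline P(t_l)/\overline P(z_r+\mu)\},& i>r.\end{cases}$$
These functions take values in $[0,1]$, are increasing in $\mu$ and in $i$, and are decreasing in $l$. The logarithm of the $i$-th factor has derivatives
$$-s_0-\sum_h\Delta_hq_{ih}\ \text{ in }\mu,\qquad\qquad \sum_h\Delta_h\omega_hq_{ih}\ \text{ in }\theta.$$
For $i\leq r$ this is read from (\ref{pl}), and for $i>r$ it follows by integrating the derivatives of $p$ over $(z_r+\mu,\infty)$. These logarithmic derivatives are bounded, and $\pi$ is continuous with exponential tails, which justifies the differentiations below.

Since $\pi(x)=\Cov(\mathbf 1_{(x,\infty)},-\pi'/\pi)$, we have, for $j\leq k$,
\begin{equation}\label{dens}
\pi(t_l-z_j)=\sum_{i=1}^n\sum_h\Delta_h\Cov(q_{jl},q_{ih}).
\end{equation}
Now $\beta=ks_0+\sum_{j\leq k}\sum_l\Delta_l\int_{t_l-z_j}^\infty\pi$. Differentiating both the lower limit and the density, and using (\ref{dens}), we obtain
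$$\frac{\partial\beta}{\partial\theta}=\sum_{j\leq k}\sum_{i=1}^n\sum_{l,h}\Delta_l\Delta_h(\omega_h-\omega_l)\Cov(q_{jl},q_{ih}).$$
The terms with $i\leq k$ cancel on exchanging $(j,l)$ with $(i,h)$. Hence
\begin{equation}\label{pairs}
\frac{\partial\beta}{\partial\theta}=\sum_{j\leq k<i}\ \sum_{l<h}\Delta_l\Delta_h(\omega_h-\omega_l)\{\Cov(q_{jl},q_{ih})-\Cov(q_{jh},q_{il})\}.
\end{equation}
Fix $j\leq k<i$ and $l<h$. For $\mu>\mu'$, write $[q]=q(\mu)-q(\mu')$. We claim that
\begin{equation}\label{inc}
[q_{jl}][q_{ih}]\geq[q_{jh}][q_{il}].
\end{equation}
The left side is nonnegative, so suppose that the right side is positive. Note that $q_{jl}$ and $q_{jh}$ are indicators. Thus $q_{jh}(\mu)=1$, and, as $q_{jh}$ is the smallest of the four functions, all four equal $1$ at $\mu$. Moreover, $q_{il}(\mu')<1$, which forces $q_{jl}(\mu')=0$. The left side is then $1-q_{ih}(\mu')\geq1-q_{il}(\mu')$, proving (\ref{inc}). Integrating (\ref{inc}) against $\pi(\mu)\pi(\mu')$ over $\mu>\mu'$ shows that every difference of covariances in (\ref{pairs}) is nonnegative. This proves (\ref{M}) for $(G_0,G)$.

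\textit{Step 3: powers.} If $I$ corresponds to $G$, then $I_1(z)=a^{r-1}I(az)$. As in Step 1, we may take $V$ of the form (\ref{pl}). To obtain (\ref{M}) for $(G,G_1)$, we need $a\beta(az)\geq\beta(z)$. Since $q_{il}$ increases with $i$, we have $B\leq(k/n)(-\pi'/\pi)$, so $\beta\leq0$ at every configuration. The computation of Step 2, carried out at the configuration $az$, gives
$$\frac{d}{da}\beta(az)=\sum_{j\leq k<i}\ \sum_{l,h}\Delta_l\Delta_h(z_j-z_i)\Cov(q_{jl},q_{ih})\leq0,$$
because increasing functions of $\mu$ have nonnegative covariance. Therefore $a\beta(az)\geq\beta(az)\geq\beta(z)$.

Finally, let $z\preceq z'$. If $I_0(z')=0$, then $R(z')=\infty$. Otherwise $z'_r-z'_1$, and hence $z_r-z_1$, is less than the length of the support of $p_0$. Then $I_0$ is positive at both points, and so is $I$, by the envelope property. Both factors in $R=(I_1/I)(I/I_0)$ increase from $z$ to $z'$.
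\end{proof}

\subsection{The log-logistic benchmark}

When $V_1$ is not convex, some of the weights $\Delta_l$ are negative and the preceding argument fails. For $G_0=L$ we use instead the differential equation of Stein's method \citep{stein}, together with Hoeffding's covariance identity. The latter was applied to monotonicity problems for log-concave laws by \cite{saumard}.

Fix $z$ and $k<r$. Let $\ell(y)=e^y/(1+e^y)$, so that $V_0'=2\ell-1$ and $p_0/\overline P_0=\ell$. Put $m_i=2$ for $i<r$, and $m_r=n-r+2$. Under $L$ we have $-\pi'/\pi=T=A+B$, where
\begin{equation}\label{AB}
A(\mu)=\sum_{k<i\leq r}\{m_i\ell(z_i+\mu)-1\},\qquad B(\mu)=\sum_{j\leq k}\{m_j\ell(z_j+\mu)-1\},
\end{equation}
and $\beta=\E B=-\E A$. Let $\Pi$ be the distribution function of $\pi$, and $K(s,t)=\Pi(s\wedge t)\{1-\Pi(s\vee t)\}$. Define $w$ by $\pi(x)w(x)=\Cov(\mathbf 1_{(x,\infty)},A)$. Since $\pi(x)=\Cov(\mathbf 1_{(x,\infty)},T)$, Hoeffding's identity gives
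\begin{equation}\label{w}
\pi(x)w(x)=\int K(s,x)A'(s)\,ds,\qquad \pi(x)\{1-w(x)\}=\int K(x,t)B'(t)\,dt.
\end{equation}
Thus $0<w<1$. Differentiating the definition of $w$ once, and then again, we find
\begin{equation}\label{stein}
wT-A-w'=\beta,\qquad (\pi w')'=\pi\{wB'-(1-w)A'\}.
\end{equation}
In particular, $w'$ is bounded. For $\xi\in\R$, introduce the truncated derivatives
$$D^A_\xi(\mu)=\sum_{k<i\leq r}m_i\ell'(z_i+\mu)\mathbf 1\{z_i+\mu>\xi\},\qquad D^B_\xi(\mu)=\sum_{j\leq k}m_j\ell'(z_j+\mu)\mathbf 1\{z_j+\mu>\xi\}.$$

\begin{lemma}\label{lem:kappa}
There are functions $\kappa_\xi(\mu)$, jointly continuous, and locally Lipschitz in $\mu$ uniformly in $\xi$, such that $w'\leq\kappa_\xi\leq0$ and
\begin{equation}\label{kappa}
\kappa_\xi'-T\kappa_\xi\geq wD^B_\xi-(1-w)D^A_\xi\quad\text{almost everywhere.}
\end{equation}
\end{lemma}
\begin{proof}
For $j\leq k<i\leq r$, consider the finite measure on the $(s,t)$-plane with density
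$$m_im_jK(s,t)\,\ell'(z_i+s)\,\ell'(z_j+t).$$
Let $M_{ij}(x)$ and $N_{ij}(x)$ be the masses of $\{s\leq x\}$ and $\{t\leq x\}$. We first show that
\begin{equation}\label{MN}
N_{ij}(x)\leq M_{ij}(x),\qquad M_{ij}(\xi-z_i)\leq N_{ij}(\xi-z_j).
\end{equation}
Apart from the factor $m_im_j$, the differences between the right and left sides are
\begin{gather*}
\iint_{s\leq x<t}K(s,t)\{\ell'(z_i+s)\ell'(z_j+t)-\ell'(z_j+s)\ell'(z_i+t)\}\,ds\,dt,\\
\iint_{s\leq \xi<t}\ell'(s)\ell'(t)\{K(t-z_i,s-z_j)-K(s-z_i,t-z_j)\}\,ds\,dt.
\end{gather*}
The first integrand is nonnegative because $\ell'$ is log-concave. The second is nonnegative because both $t-z_i$ and $s-z_j$ lie in $[s-z_i,t-z_j]$.

Put $\rho_\xi=\pi\{wD^B_\xi-(1-w)D^A_\xi\}$. By (\ref{w}) and (\ref{stein}), and since $\pi w'$ vanishes at $-\infty$,
$$\pi w'=\sum_{i,j}(N_{ij}-M_{ij}),\qquad \rho_\xi=\sum_{i,j}\big(N_{ij}'\mathbf 1_{(\xi-z_j,\infty)}-M_{ij}'\mathbf 1_{(\xi-z_i,\infty)}\big).$$
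We claim that
\begin{equation}\label{neg}
\pi(x)w'(x)+\int_x^y\rho_\xi\leq0,\qquad x\leq y.
\end{equation}
Let $s\leq t$ be the points of $[x,y]$ nearest to $\xi-z_i$ and $\xi-z_j$. Dropping subscripts, the contribution of $(i,j)$ to (\ref{neg}) is
$$\{N(x)-M(x)\}+\{N(y)-M(y)\}+\{M(s)-N(t)\}.$$
If $s=x$, this equals $\{N(x)-N(t)\}+\{N(y)-M(y)\}\leq0$. If $t=y$, it equals $\{N(x)-M(x)\}+\{M(s)-M(y)\}\leq0$. Otherwise $s=\xi-z_i$ and $t=\xi-z_j$, and all three terms are nonpositive by (\ref{MN}). This proves (\ref{neg}).

Now define
$$\pi(y)\kappa_\xi(y)=\sup_{x\leq y}\Big\{\pi(x)w'(x)+\int_x^y\rho_\xi\Big\}.$$
The choice $x=y$ gives $\kappa_\xi\geq w'$, and (\ref{neg}) gives $\kappa_\xi\leq0$. The function $\pi(y)\kappa_\xi(y)-\int_{-\infty}^y\rho_\xi$ is a running supremum, hence increasing, which is (\ref{kappa}). The regularity follows because the expression in braces is bounded and Lipschitz in $(x,y,\xi)$, while $\pi$ is smooth and positive.
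\end{proof}

\begin{theorem}\label{thm:ior}
If $g_1^{-1/2}$ is concave on $(0,\infty)$, then $(L,G_1)$ is a monotone pair.
\end{theorem}
\begin{proof}
By (\ref{env}), $V_1$ is $1$-Lipschitz, so $p_1$ is bounded and $I_1$ is finite. By monotone convergence in (\ref{I}), we may assume that the infimum in (\ref{env}) has finitely many terms. Since $V_0$ is strictly convex, the shift $\eta(y)$ attaining it is an increasing step function. After a translation, its smallest value is $0$; call the largest $\bar\eta$. Off the jumps of $\eta$,
\begin{equation}\label{forces}
V_1'(y)=2\ell(y-\eta(y))-1,\qquad p_1(y)/\overline P_1(y)\leq\ell(y-\eta(y)).
\end{equation}
The inequality holds because $p_1$ lies above a multiple of $p_0(\cdot-\eta(y))$ and touches it at $y$.

We pass from $V_0$ to $V_1$ by raising the shift gradually. For $0\leq u\leq\bar\eta$, define $A_u(\mu)$ and $B_u(\mu)$ by replacing each argument $z_i+\mu$ in (\ref{AB}) with $z_i+\mu-\min\{u,\eta(z_i+\mu)\}$, and put $T_u=A_u+B_u$. For $0<u<\bar\eta$, let $\xi(u)=\inf\{y:\eta(y)>u\}-u$. Then, almost everywhere,
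$$\partial_uA_u(\mu)=-D^A_{\xi(u)}(\mu-u),\qquad \partial_uB_u(\mu)=-D^B_{\xi(u)}(\mu-u),\qquad T_u(\mu)\geq T(\mu-u).$$
Define
$$w_u(\mu)=w(\mu)-\int_0^u\kappa_{\xi(v)}(\mu-v)\,dv,\qquad Q_u=w_uT_u-A_u-w_u',$$
where primes denote derivatives in $\mu$. From $w'\leq\kappa_\xi\leq0$ we get
$$0<w(\mu)\leq w_u(\mu)\leq w(\mu-u)<1.$$
By Fubini's theorem and the regularity in Lemma \ref{lem:kappa}, for almost every $\mu$ we may compute $w_u'(\mu)$ under the integral sign, and $u\mapsto Q_u(\mu)$ is absolutely continuous. Write $\kappa,D^A,D^B$ for the functions with index $\xi(u)$, evaluated at $\mu-u$. Since $\kappa\leq0$ and $D^A+D^B\geq0$, for almost every $u$,
\begin{align*}
\partial_uQ_u(\mu)&=\kappa'-\kappa\,T_u(\mu)-w_u(\mu)(D^A+D^B)+D^A\\
&\geq\kappa'-\kappa\,T(\mu-u)-w(\mu-u)(D^A+D^B)+D^A\geq0,
\end{align*}
the last step being (\ref{kappa}). As $Q_0=\beta$ by (\ref{stein}), we conclude that $Q_{\bar\eta}\geq\beta$ almost everywhere.

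Let $\widetilde\pi$ and $\widetilde B$ be the counterparts of $\pi$ and $B$ under $V_1$. By (\ref{forces}), $\widetilde B=B_{\bar\eta}$ and $-\widetilde\pi'/\widetilde\pi\leq T_{\bar\eta}$. Since $w_{\bar\eta}<1$,
$$\{(w_{\bar\eta}-1)\widetilde\pi\}'\leq\{w_{\bar\eta}'+(1-w_{\bar\eta})T_{\bar\eta}\}\widetilde\pi=(\widetilde B-Q_{\bar\eta})\widetilde\pi\leq(\widetilde B-\beta)\widetilde\pi.$$
The function $(w_{\bar\eta}-1)\widetilde\pi$ is locally Lipschitz and vanishes at $\pm\infty$. Integration gives $\int\widetilde B\widetilde\pi\geq\beta$, which proves (\ref{M}), in view of (\ref{beta}).
\end{proof}

\section{Minimax tests for ageing hypotheses}

A test is a function $\varphi$ of the observations with values in $[0,1]$. It is \textit{minimax} at level $\alpha$ for $\mathcal H_0$ against $\mathcal H_1$ if it maximises $\inf_{F\in\mathcal H_1}\E_F\varphi$ among all tests, invariant or not, with $\sup_{F\in\mathcal H_0}\E_F\varphi\leq\alpha$. Let $\mathcal S(G)$ be the scale family of $G$. We consider any hypotheses such that
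\begin{equation}\label{hyp}
\mathcal S(G_0)\subseteq\mathcal H_0\subseteq\{F:F\leq_*G_0\},\qquad \mathcal S(G_1)\subseteq\mathcal H_1\subseteq\{F:F\geq_*G_1\}.
\end{equation}
Their members need not have densities or moments. For $\alpha\in(0,1)$, let
$$\varphi^*=\mathbf 1\{R>c\}+\chi\mathbf 1\{R=c\},$$
where $c\in[0,\infty)$ and $\chi\in[0,1]$ are such that $\E_{G_0}\varphi^*=\alpha$. Both constants are determined by the law of $R$ under $G_0$, which can be simulated.

\begin{theorem}\label{thm:test}
Let $(G_0,G_1)$ be as in Theorem \ref{thm:msu} or Theorem \ref{thm:ior}, and assume (\ref{hyp}). For all $2\leq r\leq n$ and $\alpha\in(0,1)$:
\begin{enumerate}
\item $\E_F\varphi^*$ is increasing in $F$ with respect to the star order, so that
$$\sup_{F\in\mathcal H_0}\E_F\varphi^*=\alpha,\qquad \inf_{F\in\mathcal H_1}\E_F\varphi^*=\E_{G_1}\varphi^*;$$
\item $\varphi^*$ is minimax for $\mathcal H_0$ against $\mathcal H_1$;
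\item the test that rejects for small values of $R$, with rejection probability $\alpha$ under $G_1$, is minimax for $\mathcal H_1$ against $\mathcal H_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1 we use the usual quantile coupling, as in Theorem 1 of \cite{sjs}. If $F\leq_*H$, and $U_{(i)}$ are uniform order statistics, then
$$(\log F^{-1}(U_{(i)}))_{i\leq r}\preceq(\log H^{-1}(U_{(i)}))_{i\leq r}.$$
The pair is monotone, so $\varphi^*$ is at least as large at the second vector as at the first.

For part 2 we use the averaging argument of Hunt and Stein. Given any test $\varphi(z)$, put
$$\varphi_M(z)=\frac1{2M}\int_{-M}^M\varphi(z-z_1+\mu)\,d\mu,$$
where scalars are added to each coordinate. This test depends only on the spacings, so the Neyman--Pearson lemma gives $\E_{G_1}\varphi_M-c\,\E_{G_0}\varphi_M\leq\E_{G_1}\varphi^*-c\alpha$. Moreover, $\varphi_M(z)$ differs from $(2M)^{-1}\int_{-M}^M\varphi(z+\mu)\,d\mu$ by at most $\min\{1,|z_1|/M\}$. Letting $M\to\infty$, we obtain
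\begin{equation}\label{HS}
\inf_{F\in\mathcal S(G_1)}\E_F\varphi-c\sup_{F\in\mathcal S(G_0)}\E_F\varphi\leq\E_{G_1}\varphi^*-c\alpha.
\end{equation}
If $\varphi$ has level $\alpha$, its smallest power is therefore at most $\E_{G_1}\varphi^*$, which $\varphi^*$ attains by part 1. The same two arguments, applied to $1/R$, prove part 3.
\end{proof}

Thus, enlarging the two scale families to the full nonparametric classes leaves the minimax power unchanged. This applies, for example, to any two lognormal shapes, any two Weibull shapes, and all the ordered pairs described after Lemma \ref{lem:crit}. The exponential and $L$ form one such pair, which gives the minimax test of IHRA against DOR.

For complete samples, the coupling holds for all $n$ at once. Under $G_0$, the ratios $R=R_n$ are the likelihood ratios of $(X_2/X_1,\dots,X_n/X_1)$, so they form a nonnegative supermartingale with mean at most $1$. Ville's inequality then gives $P_F(\sup_nR_n\geq1/\alpha)\leq\alpha$ for every $F\leq_*G_0$. Hence $R_n$ may also be monitored sequentially.

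\subsection{Tests for the IOR null hypothesis}

The IOR class satisfies (\ref{hyp}) with $G_0=L$. Substituting $s=e^\mu$ in (\ref{I}), we obtain the following explicit statement.

\begin{corollary}\label{cor:ior}
Let $g_1^{-1/2}$ be concave on $(0,\infty)$. For all $2\leq r\leq n$ and $\alpha\in(0,1)$, a minimax test of ``$F$ is IOR'' against $F\geq_*G_1$ rejects for large values of
$$R=\frac{\int_0^\infty s^{r-1}\{1-G_1(sX_{(r)})\}^{n-r}\prod_{i\leq r}g_1(sX_{(i)})\,ds}{\int_0^\infty s^{r-1}(1+sX_{(r)})^{-(n-r)}\prod_{i\leq r}(1+sX_{(i)})^{-2}\,ds},$$
with critical value computed under $L$. It is also the most powerful scale invariant test of the IOR hypothesis against $G_1$.
\end{corollary}

This covers the DOR alternatives LL($a$), $a<1$, simulated by \cite{source}, and provides the exact upper bound for the power of $\KT$ and $\KS$ against them. Their non-monotone alternatives are not covered.

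The bound is strict for $\KT$ whenever $r=n\geq3$ and its critical value exceeds $1/n$. Recall that $\KT$ is the largest vertical distance of the points $(u_i,i/n)$, $0\leq i\leq n$, from their greatest convex minorant, where $u_i$ are the normalised partial sums of $(n-j+1)^2(X_{(j)}-X_{(j-1)})$, with $X_{(0)}=0$. Fix $X_{(2)},\dots,X_{(n)}$ so that these terms are equal for $j\geq2$ when $X_{(1)}=0$, and let $X_{(1)}\to0$. Then $\KT\to1/n$. However, $I_0=O(X_{(1)})$, while $I_1$ is at least a constant times $X_{(1)}^a$, so $R\to\infty$. Thus $\KT$ accepts on an open set where $R>c$, and the Neyman--Pearson lemma shows that its power at LL($a$) is strictly smaller.

The assumption on $g_1$ cannot be replaced by the DOR property alone. Let $G_1$ have odds function $\min\{x,(1+x)/2\}$, and take $n=r=2$, with spacing $d$. We have
$$2\{I(0)-I(d)\}=\int\{p(\mu+d)-p(\mu)\}^2\,d\mu.$$
As $d\to0$, this is $O(d^2)$ for $L$, but at least a constant times $d$ for $G_1$, whose density has a jump. Hence $R(d)<R(0)$ for some $d>0$. Choose $c$ between these two values, and put $\alpha=P_L(R>c)\in(0,1)$. Every most powerful invariant test of $L$ against $G_1$ at this level rejects for almost all small spacings. Its rejection probability under the IOR distribution LL($a$) therefore tends to $1$ as $a\to\infty$.

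\subsection{An unknown origin}

The convex transform order ignores location as well as scale. Since the envelopes of $L$ are stable under passage to residual lifetimes, Theorem \ref{thm:ior} also solves this version of the problem.

\begin{corollary}
Let $g_1^{-1/2}$ be concave on $(0,\infty)$, $3\leq r\leq n$ and $\alpha\in(0,1)$. For continuous distributions $F$ on $\R$, the most powerful location and scale invariant test of $L$ against $G_1$ is minimax for ``$F^{-1}\circ L$ is concave'' against ``$F^{-1}\circ G_1$ is convex''.
\end{corollary}
\begin{proof}
Invariant tests are functions of the spacings of $y=(\log(X_{(i)}-X_{(1)}))_{2\leq i\leq r}$. Given $X_{(1)}=t$, the differences $X_{(i)}-X_{(1)}$ form a censored sample of size $n-1$ from the residual lifetime distribution at $t$. For $L$, this distribution is a rescaled $L$. For $G_1$, its density is proportional to $g_1(t+\cdot)$, to which Theorem \ref{thm:ior} applies. The invariant likelihood ratio is thus a mixture, over $t$, of functions that increase with respect to $\preceq$, and so it increases too.

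A strictly increasing convex transformation of the data increases $y$ in this order, and a concave one decreases it, because chord slopes from $X_{(1)}$ are monotone. The largest rejection probability under the null hypothesis is therefore attained at $L$, and the smallest power at $G_1$. Finally, by the Hunt--Stein theorem \citep[Section 8.5]{lehmann}, no level $\alpha$ test between the two location-scale families has a larger minimum power than the best invariant one.
\end{proof}

\section{A minimax estimator}

Let $G$ be MSU, with a positive density on $(0,\infty)$, and write $G^{[a]}(x)=G(x^a)$. We wish to estimate the shape parameter $a$ when the model is only approximately true. For a fixed $\delta\geq1$, consider
$$\mathcal F(a)=\{F:G^{[a\delta]}\leq_*F\leq_*G^{[a/\delta]}\}.$$
For $G=L$, this means that the log-odds of failure, as a function of log-time, has slope between $a/\delta$ and $a\delta$. For the exponential, the same bounds apply to the slope of the Weibull plot. Given $\gamma>\delta$, we measure the error of a possibly randomised estimator $\widehat a$, with values in $[0,\infty]$, by
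$$e(\widehat a)=\sup_{a>0}\ \sup_{F\in\mathcal F(a)}\max\{P_F(\widehat a<a/\gamma),\,P_F(\widehat a>\gamma a)\}.$$
This criterion, and the construction of an estimator by inverting a minimax test, are due to \cite{huber}, who studied a location parameter. Here there is, in addition, an unknown scale.

Take $G_0=G^{[\gamma/\delta]}$ and $G_1=G^{[\delta/\gamma]}$, a monotone pair by Theorem \ref{thm:msu}. The power of $\varphi^*$ is continuous in its level, so we may choose $\alpha$ such that $\E_{G_1}\varphi^*=1-\alpha$. The function $t\mapsto R(tz)$ is increasing. Put
$$a_-=\sup\{t>0:R(tz)<c\},\qquad a_+=\inf\{t>0:R(tz)>c\},$$
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Let $a^*$ equal $a_-$ with probability $\chi$, and $a_+$ otherwise. When the equation $R(tz)=c$ has a unique root, $a^*$ is that root.

\begin{theorem}
Under the assumptions of this section, for all $2\leq r\leq n$, we have $e(a^*)=\alpha=\inf_{\widehat a}e(\widehat a)$.
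\end{theorem}
\begin{proof}
Let $X$ have distribution $F\in\mathcal F(a)$, and note that $tz$ is the log-sample of $X^t$. For $t=a/\gamma$, the distribution of $X^t$ is star-smaller than $G_0$. Moreover, $a_+<t$ implies $R(tz)>c$, and $a_-<t$ implies $R(tz)\geq c$. Theorem \ref{thm:test} gives $P_F(a^*<t)\leq\E_F\varphi^*(tz)\leq\alpha$. For $t=\gamma a$, the distribution of $X^t$ is star-larger than $G_1$, and similarly $P_F(a^*>t)\leq1-\E_F\varphi^*(tz)\leq\alpha$. Thus $e(a^*)\leq\alpha$.

Conversely, let $\widehat a$ have error $\varepsilon$, and consider the test that rejects when $\widehat a\leq1$. Since $\mathcal S(G_1)\subseteq\mathcal F(1/\gamma)$, its power on $\mathcal S(G_1)$ is at least $1-\varepsilon$. For $s>1$, we have $\mathcal S(G^{[s\gamma/\delta]})\subseteq\mathcal F(s\gamma)$, so its rejection probability on this family is at most $\varepsilon$. The total variation distance between samples from equally rescaled versions of $G^{[s\gamma/\delta]}$ and $G_0$ does not depend on the scale, and tends to $0$ as $s\downarrow1$. The rejection probability on $\mathcal S(G_0)$ is therefore also at most $\varepsilon$. Now (\ref{HS}) yields $1-\varepsilon-c\varepsilon\leq1-\alpha-c\alpha$, that is, $\varepsilon\geq\alpha$.
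\end{proof}

\begin{thebibliography}{99}

\bibitem[Barlow and Doksum(1972)]{barlowdoksum}
Barlow, R.E., Doksum, K.A., 1972. Isotonic tests for convex orderings. Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability 1, 293--323.

\bibitem[Bickel and Doksum(1969)]{bickeldoksum}
Bickel, P.J., Doksum, K.A., 1969. Tests for monotone failure rate based on normalized spacings. Annals of Mathematical Statistics 40, 1216--1235.

\bibitem[Huber(1968)]{huber}
Huber, P.J., 1968. Robust confidence limits. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete 10, 269--278.

\bibitem[Huber and Strassen(1973)]{huberstrassen}
Huber, P.J., Strassen, V., 1973. Minimax tests and the Neyman--Pearson lemma for capacities. Annals of Statistics 1, 251--263.

\bibitem[Lando et~al.(2022)]{odds}
Lando, T., Arab, I., Oliveira, P.E., 2022. Properties of increasing odds rate distributions with a statistical application. Journal of Statistical Planning and Inference 221, 313--325.

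\bibitem[Lando et~al.(2023)]{sjs}
Lando, T., Arab, I., Oliveira, P.E., 2023. Transform orders and stochastic monotonicity of statistical functionals. Scandinavian Journal of Statistics 50. arXiv:2112.02383.

\bibitem[Lando et~al.(2024)]{source}
Lando, T., Arab, I., Oliveira, P.E., 2024. Nonparametric inference about increasing odds rate distributions. Journal of Nonparametric Statistics 36. arXiv:2212.05156.

\bibitem[Lando and Benjrada(2025)]{benjrada}
Lando, T., Benjrada, M.E., 2025. A new class of tests for convex-ordered families based on expected order statistics. arXiv:2501.14075.

\bibitem[Lehmann and Romano(2005)]{lehmann}
Lehmann, E.L., Romano, J.P., 2005. Testing Statistical Hypotheses, third ed. Springer, New York.

\bibitem[Marshall et~al.(1967)]{mop}
Marshall, A.W., Olkin, I., Proschan, F., 1967. Monotonicity of ratios of means and other applications of majorization. In: Shisha, O. (Ed.), Inequalities. Academic Press, New York, pp. 177--190.

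\bibitem[Saumard and Wellner(2018)]{saumard}
Saumard, A., Wellner, J.A., 2018. Efron's monotonicity property for measures on $\mathbb R^2$. Journal of Multivariate Analysis 166, 212--224.

\bibitem[Shaked and Shanthikumar(2007)]{shaked}
Shaked, M., Shanthikumar, J.G., 2007. Stochastic Orders. Springer, New York.

\bibitem[Stein(1986)]{stein}
Stein, C., 1986. Approximate Computation of Expectations. Institute of Mathematical Statistics, Hayward.

\bibitem[Tenga and Santner(1984)]{tenga}
Tenga, R., Santner, T.J., 1984. Testing goodness of fit to the increasing failure rate family. Naval Research Logistics Quarterly 31, 617--630.

\bibitem[van Zwet(1964)]{vanzwet}
van Zwet, W.R., 1964. Convex Transformations of Random Variables. Mathematisch Centrum, Amsterdam.

\end{thebibliography}
\end{document}
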